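\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\he}{\hat\epsilon_N}

\title{\emph{A posteriori} feasibility guarantees for uncertain multi-agent games that are nearly optimal for every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution-free certificate is constructed for the largest probability of violation $\VV$ over the polytope defined by $N$ sampled affine constraints in $\RR^d$, and hence for all Nash equilibria of a game played on that polytope. Pantazis, Fele and Margellos (2020a) bound $\VV$ through the number of facets. We use instead the patterns in which the points of a pilot polytope violate the remaining scenarios. For non-degenerate log-concave scenarios in fixed dimension, the certificate exceeds $\VV$ itself by only $O(\ln(2+N\VV)/N)$. For every distribution with $o(N)$ expected facets, its rate is at least as good, leading constant included, as that of any certificate computed from the feasible polytope. For every distribution, its rate is within a factor $O(d\ln\ln N)$ of that of any distribution-free certificate. Two examples quantify the gain over existing bounds.
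\end{abstract}

\noindent\emph{Keywords:} Scenario approach, Multi-agent games, Feasibility guarantees, Instance optimality, Random polytopes

\section{Introduction}

Agents that share an uncertain resource often know their constraints only through data. The scenario approach (Calafiore and Campi, 2006; Campi et al., 2018) enforces the observed constraints and bounds the probability that a decision violates a new one, without a model of the uncertainty. Paccagnan and Campi (2019) applied it to games through variational inequalities. When there are many equilibria, and it is not known which one will be played, the guarantee has to cover all of them.

Pantazis et al.\ (2020a) achieve this by certifying the whole feasible polytope $\Pi_N\subset\RR^d$. Let $F_N$ be its number of facets and $\VV(\Pi_N)$ the largest probability of violation of its points. Their main theorem states that $\VV(\Pi_N)\le\epsilon(F_N)$ with confidence $1-\beta$, provided that
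\begin{equation}\label{source}
\epsilon(N)=1,\qquad \sum_{k=0}^{N-1}\binom Nk(1-\epsilon(k))^{N-k}=\beta .
\end{equation}
Extensions to convex constraints and to solution sets of variational inequalities appear in Pantazis et al.\ (2020b) and Fabiani et al.\ (2020).

The level in \eqref{source} is of order $F_N\ln(N/F_N)/N$. Campi and Garatti (2023) reduce it to $F_N/N$ plus lower-order terms. Both results control the probability that a new constraint cuts $\Pi_N$ anywhere, which can be far larger than $\VV(\Pi_N)$. Vapnik--Chervonenkis (VC) theory gives the \emph{a priori} order $d\ln N/N$ (de Farias and Van Roy, 2004). The strongest facet-based result of this second kind that we know is Theorem 5 of Hanneke and Kontorovich (2021), which refines Hanneke (2016). In our setting it reads
\begin{equation}\label{HK}
\VV(\Pi_N)=O\Big(\frac{d\ln(2+F'_{\lfloor N/2\rfloor}/d)+\ln(1/\beta)}{N}\Big),
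\end{equation}
where $F'_n\le F_n$ is the smallest number of scenarios that reproduce $\Pi_n$. Other data-dependent bounds use the observed VC entropy (Boucheron et al., 2000), the discrepancy between two halves of the sample (Bartlett et al., 2002), or localized penalties (Lugosi and Wegkamp, 2004).

These results leave open how small a valid certificate can be for the distribution that actually generates the data. We address this question with a single certificate. Our contributions are as follows.
\begin{enumerate}
\item Under the assumptions of Pantazis et al.\ (2020a), we obtain a finite-sample certificate whose leading term is $\ln W/N$, where $W$ is an observed number of violation patterns (Theorem \ref{main}). It implies \eqref{HK}.
\item For log-concave scenarios, the certificate equals the unknown $\VV(\Pi_N)$ up to a logarithmic remainder (Theorem \ref{exact}).
\item For each distribution with $\EE F_n=o(n)$, its rate is no worse than that of any certificate read from the polytope, whether through facets, vertices, volume or the entire shape (Theorem \ref{poly}). The factor lost is $1+o(1)$ in fixed dimension, and a universal constant in all dimensions.
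\item For each distribution, no certificate of any form has a rate better by more than a factor $O(d\ln\ln N)$ (Theorem \ref{all}).
\end{enumerate}
In items 3 and 4 the competitor may be designed for the given distribution, as long as it remains valid for all others. Dughmi and Pour (2026) use a benchmark in this spirit for a different problem, the choice of a learning algorithm.

Section 2 formulates the problem. Section 3 constructs the certificate, and Section 4 proves its optimality properties. Section 5 contains the examples and Section 6 the conclusions. Three auxiliary lemmas are proved in the Appendix.

\section{Scenario-based games with uncertain affine constraints}

\subsection{The game and its feasibility region}

Let $x\in\RR^d$ collect the decisions of all agents. The scenarios $\delta_1,\delta_2,\dots$ are independent, with an unknown law $\PP$ on a Borel set $\Delta\subseteq\RR^{d+1}$. Throughout we work under the standing assumption of Pantazis et al.\ (2020a).

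\begin{assumption}\label{ass}
The deterministic constraint set $X\subset\RR^d$ is a compact convex polytope. A scenario $\delta=(a,b)$ imposes the constraint $g(x,\delta)=a^Tx-b\le0$. For every $n$ and every multisample in $\Delta^n$, the polytope
\[
\Pi_n=\{x\in X: g(x,\delta_i)\le0,\ i=1,\dots,n\},\qquad \Pi_0=X,
\]
has a non-empty interior.
\end{assumption}

A Nash equilibrium (NE) of the scenario game is a point of $\Pi_N$ at which no agent can lower its cost by a unilateral move within $\Pi_N$. Put
\[
A_x=\{\delta\in\RR^{d+1}:g(x,\delta)>0\},\qquad V(x)=\PP(A_x),\qquad \VV(\Pi)=\sup_{x\in\Pi}V(x).
\]
Every NE has probability of violation at most $\VV(\Pi_N)$. No smaller bound holds for all costs, since with constant costs every feasible point is an NE. We say that $\delta$ \emph{cuts} $\Pi$ if $\delta\in A_x$ for some $x\in\Pi$.

\subsection{Certificates}

\begin{definition}
Fix $\beta\in(0,1)$. A \emph{certificate} for sample size $n$ is a measurable map $E:\Delta^n\to[0,\infty)$ such that
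\[
\QQ^n\Big\{\sup_{x\in\Pi_n}\QQ(A_x)>E\Big\}\le\beta
\]
for every probability measure $\QQ$ on $\Delta$. It is \emph{polytope-based} if it depends on the multisample only through $\Pi_n$.
\end{definition}

The facet certificates of Pantazis et al.\ (2020a) and Campi and Garatti (2023) are polytope-based, as is every \emph{a priori} bound.

The letters $c,C$ denote positive universal constants, and $c_d,C_d$ denote constants that depend only on $d$. Their values may change between occurrences. We write $\Pr$ for probability with respect to all random objects under discussion.

\section{Probabilistic guarantees from violation patterns}

\begin{definition}
The \emph{violation pattern} of $x$ on a list $S=(\delta_i)_{i\in I}$ is the set $\{i\in I:\delta_i\in A_x\}$. For $Y\subseteq X$, the family of patterns of the points of $Y$ is denoted by $\TT(Y,S)$.
\end{definition}

A list of $j$ scenarios has at most $\Phi(j)=\sum_{i=0}^d\binom ji$ patterns. Indeed, fix one point for each pattern and increase all right-hand sides slightly. The points then lie in distinct open cells of an arrangement of at most $j$ hyperplanes. For $m,w\ge1$ and $\alpha\in(0,1)$, define
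\[
\psi(m,w,\alpha)=\inf_{j\in\{1,2,\dots\}}\left(\frac{j(j+1)\,\Phi(j)\,w}{\alpha\binom{m+j}{j}}\right)^{1/j}.
\]

The next lemma is a ghost-sample argument in moment form. Hanneke and Kontorovich (2026) use a related identity with a deterministic count of patterns. Here we divide by the observed count.

\begin{lemma}\label{moment}
Let $Y\subseteq X$ be non-empty and compact, and let $S$ consist of $m$ independent scenarios. Put $W=|\TT(Y,S)|$. Let $\bar V$ be the supremum of $V$ over the points of $Y$ that satisfy all of $S$, with $\bar V=0$ if there are none. Then $\Pr\{\bar V>\psi(m,W,\alpha)\}\le\alpha$. Moreover, for every $\eta\in(0,1]$,
\begin{equation}\label{explicit}
m\,\psi(m,w,\alpha)\le e^{4\eta}\Big(1+\ln\frac w\alpha+(d+3)\ln\frac1\eta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Append $j$ independent scenarios, with index set $J$, and let $\TT^+$ be the family of patterns of $Y$ on all $m+j$ scenarios. Then $|\TT^+|\le W\Phi(j)$. A point $x\in Y$ that satisfies $S$ has pattern $J$ with conditional probability $V(x)^j$, so $\Pr\{J\in\TT^+\mid S\}\ge\bar V^j$.

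The variables $\mathbf 1\{I\in\TT^+\}/|\TT^+|$, where $I$ ranges over the index sets of size $j$, have a sum of at most one. By exchangeability they have equal expectations. Hence
\[
\EE\,\frac{\bar V^j}{W\Phi(j)}\le\EE\,\frac{\mathbf 1\{J\in\TT^+\}}{|\TT^+|}\le\binom{m+j}{j}^{-1}.
\]
Apply Markov's inequality at level $\alpha/(j(j+1))$ and sum over $j$. This proves the first claim.

For the second, we use
\[
\binom{m+j}j\ge\frac{m^j}{j!},\qquad j(j+1)\,j!\le(j+1)^3(j/e)^j,\qquad j+1\le\frac{e^{\eta j}}\eta,\qquad \Phi(j)\le\frac{e^{\eta j}}{\eta^d}.
\]
The second inequality follows from $j!\le e\sqrt j\,(j/e)^j$, and the last from $\eta^d\Phi(j)\le(1+\eta)^j$. With $h=\ln(w/\alpha)+(d+3)\ln(1/\eta)$, they give $m\psi\le j\exp(4\eta-1+h/j)$. Take $j=\lceil h\rceil$.
\end{proof}

Let $N\ge2$. For $l=1,2,\dots$ put $n_l=\lfloor2^{-l}N\rfloor$ and $m_l=N-n_l$. We call $\Pi_{n_l}$ a \emph{pilot polytope} and record its patterns on the later scenarios:
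\[
\TT_l=\TT\big(\Pi_{n_l},(\delta_i)_{n_l<i\le N}\big),\qquad W_l=|\TT_l|,\qquad Z=\max_{T\in\TT_1}|T|.
\]
The game itself still uses all $N$ scenarios.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, fix $\beta\in(0,1)$ and define
\[
\he=\he(\beta)=\min\Big\{\inf_{l\ge1}\psi\big(m_l,W_l,2^{-l-1}\beta\big),\ \frac2{m_1}\Big(Z+\ln\frac2\beta\Big)\Big\}.
\]
Then $\PP^N\{\VV(\Pi_N)>\he\}\le\beta$ for every $\PP$. For every multisample and every $l\ge1$,
\begin{align}
N\he&\le(1+C2^{-l})\ln W_l+C\big(dl+\ln(1/\beta)\big),\label{sharp}\\
N\he&\le C\ln(2W_1/\beta).\label{free}
\end{align}
\end{theorem}

\begin{proof}
Condition on the first $n_l$ scenarios and apply Lemma \ref{moment} with $Y=\Pi_{n_l}$, so that $\bar V=\VV(\Pi_N)$. The failure probabilities sum over $l$ to at most $\beta/2$.

Next condition on the first $n_1$ scenarios. For each $x\in\Pi_{n_1}$, the variable $Z$ is at least the number of later scenarios in $A_x$. Therefore
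\[
\EE\big[e^{-Z}\mid\delta_1,\dots,\delta_{n_1}\big]\le\inf_{x\in\Pi_{n_1}}\big(1-(1-e^{-1})V(x)\big)^{m_1}\le e^{-m_1\VV(\Pi_{n_1})/2}.
\]
By Markov's inequality and $\Pi_N\subseteq\Pi_{n_1}$, the second term in $\he$ fails with probability at most $\beta/2$. Finally, \eqref{sharp} and \eqref{free} follow from \eqref{explicit} with $\eta=2^{-l}$ and $\eta=1$, respectively.
\end{proof}

For fixed $d$ the patterns can be listed in polynomial time, by adding one scenario at a time and testing each candidate pattern with a linear program. Validity is preserved if only finitely many $j$ and $l$ are tried, or if $W_l$ and $Z$ are replaced by upper bounds. For instance, suppose that $\Pi_{n_l}$ is covered by $K$ simplices whose vertices each violate at most $z$ later scenarios. Then $W_l\le K\Phi((d+1)z)$.

A cruder estimate is $W_1\le\Phi(q)$, where $q$ is the number of later scenarios that cut $\Pi_{n_1}$. With confidence $1-\beta$, the probability of cutting $\Pi_{n_1}$ is $O((F'_{n_1}+\ln(2/\beta))/N)$ (Hanneke and Kontorovich, 2021). A binomial tail bound then gives $q=O(F'_{n_1}+\ln(2/\beta))$ with confidence $1-2\beta$. So this estimate and \eqref{free} already imply \eqref{HK}.

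The theorem passes to equilibria. It can also be merged with \eqref{source} so that the reported level never exceeds $\epsilon(F_N)$ when $\epsilon(F_N)\le1/3$, at the same confidence.

\begin{corollary}
Let $\epsilon(\cdot)$ satisfy \eqref{source}. Put $\epsilon'=\epsilon(F_N)$ if $F_N<N$ and $\epsilon(F_N)\le1/3$, and $\epsilon'=1$ otherwise. With probability at least $1-\beta$, every $x\in\Pi_N$, and in particular every NE, satisfies
\[
V(x)\le\min\{\he(\beta/2),\epsilon'\}.
\]
\end{corollary}

\begin{proof}
We always have $F_N\ge2$. Fix $2\le k<N$ with $\epsilon(k)\le1/3$. If $F_N=k$, some $k$ scenarios reproduce $\Pi_N$, and so do at least $N-k$ subsamples of size $k+1$. The probability that a given such subsample reproduces $\Pi_N$ and that $\VV(\Pi_N)>\epsilon(k)$ is at most $(1-\epsilon(k))^{N-k-1}$. Hence
\[
\Pr\{F_N=k,\ \VV(\Pi_N)>\epsilon(k)\}\le\frac{\binom Nk(1-\epsilon(k))^{N-k}}{(k+1)(1-\epsilon(k))}.
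\]
The denominator is at least $2$, so $\epsilon'$ fails with probability at most $\beta/2$. Theorem \ref{main} covers the other term.
\end{proof}

\section{Optimality of the guarantees}

\subsection{Exactness for log-concave scenarios}

We call $\PP$ log-concave if it has a log-concave density on an affine subspace. Examples are the uniform distribution of $\delta$ on a convex body, and a Gaussian $a$ with $b=1$.

\begin{theorem}\label{exact}
Let $\PP$ be log-concave, with $\PP\{g(x,\delta)=0\}=0$ for every $x\in X$. For every $\gamma\in(0,1)$ and all sufficiently large $N$, with probability at least $1-\beta-\gamma$,
\[
\VV(\Pi_N)\le\he\le\VV(\Pi_N)+\frac{C_d}N\ln\frac{2+N\VV(\Pi_N)}{\beta\gamma}.
\]
\end{theorem}

On this event $\he/\VV(\Pi_N)$ tends to one as $N\VV(\Pi_N)$ grows. The proof uses a covering in the spirit of the economic cap coverings of B\'ar\'any and Larman (1988).

\begin{proof}
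It suffices to take $\gamma\le1/3$ and prove the right-hand inequality with probability $1-3\gamma$. Sets of scenarios are intersected with the support of $\PP$ throughout. Since $A_x$ is open, $V(x)=0$ then means $A_x=\emptyset$, and the violation sets increase along every ray from such a point. The hypothesis makes $V$ continuous on $X$. By Assumption \ref{ass} and compactness, some $x_0\in X$ satisfies all constraints in $\Delta$.

\emph{Step 1: enlarging violation sets.}
Let $v_0$ be the smallest positive number among the minima of $V$ on the faces of $X$, with $v_0=1$ if there is none. We claim that if $0<V(x)\le v<v_0$, then $A_x\subseteq A_{x'}$ for some $x'\in X$ with $V(x')=v$.

The smallest face containing $x$ contains a zero of $V$. Move from $x$ along the ray leading away from that zero. Either $V$ reaches $v$, or we reach a face of lower dimension and repeat. The process cannot reach a vertex of $X$, where $V=0$ or $V\ge v_0$. This proves the claim.

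Let $\tau$ be a $\gamma$-quantile of $N\VV(\Pi_N)$, so that
\[
\Pr\{N\VV(\Pi_N)<\tau\}\le\gamma\le\Pr\{N\VV(\Pi_N)\le\tau\}.
\]
Lemma \ref{moment} with $Y=X$ gives $\tau\le C_d\ln N$. For a constant $D\ge1$ to be chosen, set
\[
B=\frac{\tau+2}\gamma,\qquad l=\lceil\log_2B\rceil,\qquad u=\frac{\tau+1}N,\qquad v=\frac{DB^2}N,\qquad \omega=\frac\gamma{8N}.
\]
For large $N$ we have $u\le v<v_0$, $(1-u)^2\ge1/2$, $n_l\ge N/(4B)$ and $q:=(1-u)^N\ge e^{-\tau-2}$. Let $Y=\{x\in X:V(x)=v\}$.

\emph{Step 2: a packing bound.}
Suppose that $x_1,\dots,x_M\in Y$ satisfy $\PP(A_{x_i}\cap A_{x_j})\le\omega$ for $i\ne j$. Choose $y_i\in[x_0,x_i]$ with $V(y_i)=u$, so that $A_{y_i}\subseteq A_{x_i}$. Each $y_i$ lies in $\Pi_N$ with probability $q$. Each pair does so with probability at most
\[
(1-2u+\omega)^N\le q^2(1+2\omega)^N\le q^2(1+\gamma/2).
\]
No $y_i$ lies in $\Pi_N$ when $N\VV(\Pi_N)\le\tau$. Chebyshev's inequality therefore gives $\gamma\le1/(Mq)+\gamma/2$, and so $M\le2e^{\tau+2}/\gamma$.

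\emph{Step 3: counting patterns.}
Take such a family that is maximal. Every $x\in Y$ then has $\PP(A_x\cap A_{x_i})>\omega$ for some $i$. Lemma \ref{envelope}, with $\kappa=\omega/v$, gives sets $U_1,\dots,U_M$ with $N\PP(U_i)\le(DB)^{C_d}$ such that each $A_x$ with $x\in Y$ lies in one of them. By Step 1 the same holds whenever $0<V(x)\le v$.

Let $W^*$ be the number of patterns of $\{x\in X:V(x)\le v\}$ on all $N$ scenarios. If $N_i$ scenarios fall in $U_i$, then
\[
W^*\le1+\sum_i\Phi(N_i),\qquad \EE\,\Phi(N_i)\le(1+N\PP(U_i))^d.
\]
By Markov's inequality, with probability at least $1-\gamma$,
\begin{equation}\label{Wstar}
\ln W^*\le\tau+C_d\ln(DB),
\end{equation}
where $C_d$ does not depend on $D$.

\emph{Step 4: the pilot polytope.}
If $Y\ne\emptyset$, apply Lemma \ref{moment} to $Y$ and the first $n_l$ scenarios, with $\alpha=\gamma$ and $\eta=1$. Outside an event of probability $2\gamma$, \eqref{Wstar} holds and $Y\cap\Pi_{n_l}\ne\emptyset$ implies
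\[
DB/4\le n_lv\le e^4\big(1+\ln(W^*/\gamma)\big)\le C_d(B+\ln D).
\]
Choose $D$, depending only on $d$, so that this is impossible. Then $\Pi_{n_l}$ misses $Y$. It is connected and contains $x_0$, so $V<v$ on it and $W_l\le W^*$.

Since $2^{-l}\tau\le1$, inequalities \eqref{sharp} and \eqref{Wstar} give $N\he\le\tau+C_d\ln(B/\beta)$. Finally, $\tau\le N\VV(\Pi_N)$ outside a further event of probability at most $\gamma$.
\end{proof}

\subsection{Comparison with all polytope-based certificates}

We now assume only that $\EE F_k/k\to0$. This is the regime in which the levels based on $F_N/N$ tend to zero. It includes every discrete and every absolutely continuous $\PP$, because almost every scenario then eventually lies in the convex hull of the sample.

\begin{theorem}\label{poly}
Suppose that $\EE F_k/k\to0$, and let $\gamma\in(0,1)$. There is $n_0$ such that the following holds for all $N$ and $l$ with $n=n_l\ge n_0$. For every polytope-based certificate $E$ for sample size $n$, with probability at least $1-\beta-\gamma$,
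\begin{equation}\label{oracle}
N\he\le(1+C2^{-l})\,nE(\Pi_n)+C\Big(dl+\ln\frac1{\beta\gamma}\Big).
\end{equation}
For $l=1$, on the same event,
\begin{equation}\label{oraclefree}
N\he\le C\Big(nE(\Pi_n)+\ln\frac2{\beta\gamma}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We take $\gamma<1/13$ and obtain failure probability $\beta+13\gamma$, which suffices. A polytope does not reveal how often a constraint was drawn. We use this to build a random law $\QQ$ that produces the same polytope as $\PP$ but has heavy unobserved atoms.

\emph{Step 1: setting aside redundant scenarios.}
Scenarios whose individual removal changes the polytope define distinct facets. By exchangeability, $\Pr\{\Pi_{k+1}\ne\Pi_k\}\le\EE F_{k+1}/(k+1)$. We can therefore choose $k\ge1$ and $n_0$ with
\begin{equation}\label{nzero}
\Pr\{\Pi_{k+1}\ne\Pi_k\}\le\gamma,\qquad 2ne^{-\gamma n/(2k)}\le\gamma\quad\text{for all }n\ge n_0 .
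\end{equation}
Let $R$ be the set of scenarios that cut $\Pi_k$ with probability greater than $1/2$. Then $\PP(R)\le2\gamma$. Put
\[
\nu=\PP|_R+\gamma\PP|_{R^c},\qquad p=\nu(\Delta)\le3\gamma,\qquad \PP_0=\PP(\cdot\mid R^c),
\]
so that $\PP=\nu+(1-p)\PP_0$ and $\nu\ge\gamma\PP$.

Let $\Pi^*$ be the polytope defined by a Poisson process $\Lambda$ of intensity $n\nu$. We may regard $\Lambda$ as containing $K$ independent $\PP$-scenarios, with $K$ Poisson of mean $\gamma n$. Splitting them into blocks of size $k$ shows that, for $\delta\notin R$,
\begin{equation}\label{redundant}
\Pr\{\delta\text{ cuts }\Pi^*\}\le\EE\,2^{-\lfloor K/k\rfloor}\le2e^{-\gamma n/(2k)}\le\gamma/n .
\end{equation}

\emph{Step 2: the alternative law.}
Put $\theta=1-2^{-l}$ and $\zeta=(1-\theta)^2$. Let $\Xi$ be a Poisson process of atoms $(y,s)\in\Delta\times(0,\infty)$ with the finite intensity
\[
\zeta n\,\nu(dy)\,\theta^{-1}e^{s-s/\theta}\,ds .
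\]
Let $\nu'$ be the measure $(1-\theta+\theta^2)\nu$ plus a mass $s/n$ at $y$ for each $(y,s)\in\Xi$. Its total mass $p'$ has expectation $(1+\theta^2)p\le2p$. Set $\QQ=\nu'+(1-p')\PP_0$ if $p'\le1$, and $\QQ=\PP$ otherwise.

For each atom $(y,s)$, draw a Poisson number of copies of $y$ with mean $s$. Call the atom \emph{seen} if this number is positive. By the marking theorem, the seen and the unseen atoms form independent Poisson processes. The seen locations have intensity $\theta(1-\theta)n\nu$, and the unseen atoms have intensity
\begin{equation}\label{unseen}
\zeta n\,\nu(dy)\,\theta^{-1}e^{-s/\theta}\,ds .
\end{equation}

Take one more independent Poisson process, of intensity $(1-\theta+\theta^2)n\nu$. Together with one copy of each seen atom, it forms a process $\Lambda$ of intensity $n\nu$. Together with all the copies, it forms a process $\Lambda'$ which, given $\Xi$, is Poisson with intensity $n\nu'$. Both define the same polytope $\Pi^*$.

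\emph{Step 3: passing to exactly $n$ scenarios.}
The total variation distance between the binomial law with parameters $(n,p)$ and the Poisson law with mean $np$ is at most $p$ (Barbour and Hall, 1984). Draw an independent list of $n$ scenarios from $\PP_0$. By coupling the two counts, we obtain a multisample with law $\PP^n$ which, except with probability $p$, is a random ordering of $\Lambda$ and an initial part of this list. It is independent of the unseen atoms.

Given $\Xi$, the same construction turns $\Lambda'$ and the same list into a multisample with law $\QQ^n$. It fails with probability at most $\min\{p',1\}$. By \eqref{redundant}, a member of the list cuts $\Pi^*$ with probability at most $\gamma$. So both multisamples define $\Pi^*$, except with probability $3p+\gamma\le10\gamma$.

Let $\Pi_n$ be the polytope of the $\PP$-multisample. Since $E$ is valid for each realization of $\QQ$, except with probability $\beta+10\gamma$ we have $\Pi_n=\Pi^*$ and
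\begin{equation}\label{hidden}
nE(\Pi_n)\ge\max_{x\in\Pi_n}\ \sum_{(y,s)\text{ unseen}}s\,\mathbf 1\{y\in A_x\}.
\end{equation}

\emph{Step 4: the unseen atoms as later scenarios.}
Add independent atoms so that $\nu$ is replaced by $\PP$ in \eqref{unseen}. By \eqref{redundant}, one of them cuts $\Pi^*$ with probability at most $\gamma$. Otherwise \eqref{hidden} is unchanged.

Place the atoms independently and uniformly in $m=m_l$ boxes. Keep one random atom from each non-empty box. Put in each empty box a fresh $\PP$-scenario with weight zero. The resulting locations are independent $\PP$-scenarios, independent of the first $n$, and we take them as $\delta_{n+1},\dots,\delta_N$. Their weights $\theta s_i$ are independent of each other and of all $N$ scenarios, and
\[
\Pr\{s_i>t\}=\rho e^{-t}\quad(t\ge0),\qquad \rho=1-e^{-\zeta n/m}\ge8^{-l}/4 .
\]
Here we used $2^{-l-1}\le n/m\le1$. Now \eqref{hidden} gives $nE(\Pi_n)\ge\theta\max_{T\in\TT_l}\sum_{i\in T}s_i$.

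Since $\Phi(d+1)<2^{d+1}$, the family $\TT_l$ shatters no set of $d+1$ indices. Apply Lemma \ref{weights} conditionally on the scenarios, followed by Markov's inequality. Except with total probability $\beta+13\gamma$,
\begin{equation}\label{lower}
\frac{nE(\Pi_n)}\theta\ge\max\Big\{\ln W_l-d\ln\frac4\rho-2\ln\frac1\gamma,\ \ \frac\rho2\ln W_l-\ln\frac1\gamma\Big\}.
\end{equation}
The first term and \eqref{sharp} give \eqref{oracle}. The second term and \eqref{free} give \eqref{oraclefree}.
\end{proof}

Letting $l\to\infty$ and $\gamma\to0$ sufficiently slowly in \eqref{oracle} yields the following statement about rates.

\begin{corollary}
Suppose that $\EE F_k/k\to0$, and let $r$ be non-decreasing and unbounded. If some polytope-based certificates $E_n$ satisfy $\PP^n\{E_n\le r(n)/n\}\to1$, then $\he\le(1+o(1))\,r(N)/N$ with probability at least $1-\beta-o(1)$.
\end{corollary}

\subsection{Comparison with all certificates}

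The last result restricts neither the distribution nor the competitor. It is the reason for including $Z$ in the definition of $\he$.

\begin{theorem}\label{all}
Let $\beta\le1/4$, $\gamma\le1/2$, $t\ge2$ and $N\ge16$, and let $\PP$ be arbitrary. Suppose that for every $n\le N$ some certificate $E_n$ satisfies $\PP^n\{E_n\le t/n\}\ge1-\gamma$. Then, with probability at least $1-\beta-\gamma-e^{-t}$,
\[
N\he\le C\big(d\,t\ln\ln N+\ln(1/\beta)\big).
\]
\end{theorem}

\begin{proof}
If $t\ge c\ln N$, the claim follows from \eqref{free} and $W_1\le(N+1)^d$. So assume $t<c\ln N$, and put
\[
Y=\{x\in X:V(x)\le t/n_1\},\qquad n=\lfloor n_1/(20t)\rfloor,\qquad M=\lceil e^{5t}\rceil .
\]
For $c$ small enough, $40t\le N/n\le100t$ and $40tM\le n$. On $Y$ we have $nV\le1/20$ and $NV\le3t$. The validity of $E_{n_1}$ gives $\Pi_{n_1}\subseteq Y$ with probability at least $1-\beta-\gamma$.

\emph{Step 1: there are few disjoint pieces.}
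Let $0<\lambda\le1/t$. Suppose that $D_1,\dots,D_r$ are disjoint Borel sets with $D_i\subseteq A_{x_i}$, $x_i\in Y$ and $p_i:=\PP(D_i)\ge\lambda/n$. We claim that $r<\lambda^{-200t}$. Assume the contrary. We contradict the validity of $E_n$ by the standard second-moment method for mixtures.

Draw independent uniform indices $i_1,\dots,i_M\in\{1,\dots,r\}$ and put
\[
\QQ=\Big(1-\frac{2tM}n\Big)\PP+\frac{2t}n\sum_{h=1}^M\PP(\cdot\mid D_{i_h}).
\]
Draw $n$ scenarios from $\QQ$ by first choosing their mixture components. Let $j_0,j_1,\dots,j_M$ be the component counts, with $j_0$ for the component $\PP$. For $h\ge1$, the events $\{j_h=0\}$ have probability at least $e^{-3t}$ and are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs except with probability $e^{-2t}$. Except with probability $M(e/10)^{20t}<0.01$, we also have $j_h\le20t$ for all $h\ge1$, and hence $j_0\ge n/2$.

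Condition on counts with these last bounds. The multisample is then a uniform shuffle of independent blocks. Consider block $0$ shuffled with one other block, of size $j$, and put $n'=j_0+j$. The density of this list with respect to $\PP^{n'}$ is
\[
L=\EE_{i,J}\prod_{k\in J}\frac{\mathbf 1\{\delta_k\in D_i\}}{p_i},
\]
where $i$ is a uniform index and $J$ a uniform $j$-subset of the positions. Expand $\int L^2\,d\PP^{n'}$ with an independent copy $(i',J')$. Terms with $i\ne i'$ are at most one, because the sets $D_i$ are disjoint. Terms with $i=i'$ equal $p_i^{-|J\cap J'|}$, and $\Pr\{|J\cap J'|=k\}\le\binom jk(j/n')^k$. Thus
\[
\int(L-1)^2\,d\PP^{n'}\le\frac1r\Big(1+\frac{40t}\lambda\Big)^{20t}\le\frac{\lambda^{-160t}}r\le\lambda^{40t}.
\]
Replace the $M$ blocks by $\PP$-scenarios one at a time. Each replacement changes the law by at most $\lambda^{20t}$ in total variation. So the unconditional law of the multisample is within $0.01+M\lambda^{20t}<0.1$ of $\PP^n$.

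Let $i^*=i_h$ for the first $h\ge1$ with $j_h=0$, and let $i^*$ be a fresh uniform index if there is no such $h$. Then $i^*$ is independent of the multisample. Under $\PP^n$, each $x_i$ lies in $\Pi_n$ with probability at least $19/20$. Therefore, with probability at least
\[
1/2-1/20-0.1-e^{-4}>1/4,
\]
such an $h$ exists, $E_n\le t/n$ and $x_{i^*}\in\Pi_n$. On this event $\QQ(A_{x_{i^*}})\ge2t/n>E_n$. So $E_n$ fails with probability greater than $\beta$ for some realization of $\QQ$. This proves the claim.

\emph{Step 2: covering the scenarios.}
Select sets $A_x$ with $x\in Y$ one after another, as long as one of them adds probability at least $\lambda/n$ to the union. By Step 1 the process stops, and the union $R(\lambda)$ satisfies
\[
N\PP(R(\lambda))\le3t\lambda^{-200t}\le\lambda^{-202t},\qquad n\PP(A_x\setminus R(\lambda))<\lambda\quad(x\in Y).
\]
Put $\lambda_0=(n/N)^2$ and $\lambda_{k+1}=\lambda_k^2$. Let $K\le C\ln\ln N$ be the first index with $\lambda_K\le1/N$. Set $R_k=R(\lambda_k)$ for $k\le K$, $R_{K+1}=\RR^{d+1}$ and $G_k=R_{k+1}\setminus R_k$. The sets $R_0,G_0,\dots,G_K$ cover $\Delta$, and for $x\in Y$,
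\begin{align*}
N\PP(R_0)&\le(100t)^{404t},& N\PP(A_x\cap R_0)&\le3t,\\
N\PP(G_k)&\le\lambda_k^{-404t},& N\PP(A_x\cap G_k)&\le\lambda_k^{1/2}.
\end{align*}

\emph{Step 3: bounding $Z$.}
Condition on a pilot polytope $\Pi_{n_1}\subseteq Y$ and apply Lemma \ref{tail} to each of these sets. Except with probability $\lambda_k^t$, no point of $\Pi_{n_1}$ violates more than $Cdt$ later scenarios in $G_k$. Except with probability $e^{-t}/2$, no point violates more than $Cdt\ln t$ later scenarios in $R_0$. These probabilities sum to at most $e^{-t}$. Outside these events,
\[
Z\le Cdt\,(K+1+\ln t)\le Cdt\ln\ln N,
\]
and the definition of $\he$ completes the proof.
\end{proof}

\section{Examples}

\subsection{Constraint normals drawn from a ball}

Fix $d\ge2$ and $\beta$. Let $X=[-2,2]^d$ and $b=1$, and let $a$ be uniform in the unit ball. Put $\sigma=(d-1)/(d+1)$. The sets $A_x$ are caps of the ball, and a cap of small probability $v$ has angular radius of order $v^{1/(d+1)}$. So there are at least $c_dv^{-\sigma}$ disjoint caps of probability $v$. There are also at most $C_dv^{-\sigma}$ caps, each of probability at most $C_dv$, such that every cap of probability at most $v$ lies in one of them.

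Chebyshev's inequality for the disjoint caps gives $N\VV(\Pi_N)\ge(\sigma-o(1))\ln N$ with probability tending to one. Now take $2^l$ of order $\ln N$ and $v=(\ln N)^3/N$. With probability tending to one, Lemma \ref{moment} with $Y=X$ gives $\VV(\Pi_{n_l})\le v$, and the count in Step 3 of Theorem \ref{exact} gives $\ln W_l\le\sigma\ln N+C_d\ln\ln N$. Thus, with probability at least $1-\beta-o(1)$,
\[
\Big(\frac{d-1}{d+1}-o(1)\Big)\frac{\ln N}N\le\VV(\Pi_N)\le\he\le\Big(\frac{d-1}{d+1}+o(1)\Big)\frac{\ln N}N .
\]

By polarity, $\EE F_N$ has the order of the expected number of vertices of the convex hull of the normals, which is $N^\sigma$ (see B\'ar\'any and Larman, 1988). At this facet count, \eqref{source} has order $N^{-2/(d+1)}\ln N$, and the level of Campi and Garatti (2023) has order $N^{-2/(d+1)}$. The bound \eqref{HK} has order $d\ln N/N$, which is too large by a factor of order $d$.

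\subsection{Many rare constraints}

Let $X$ be a regular polygon with $N^3$ vertices. Let $\Delta$ consist of $N^3$ constraints that cut off small disjoint corners, and one constraint that all of $X$ satisfies. The corner constraints share a total probability $N^{-1/2}$ equally. With probability tending to one no corner is drawn twice, so $Z\le1$ and
\[
\he\le4\big(1+\ln(2/\beta)\big)/N .
\]

Here \eqref{HK} has order $\ln N/N$. Moreover, \eqref{nzero} holds with $k=1$ for large $N$. Apply \eqref{lower} with $2N$ scenarios and $l=1$, for which $W_1$ has order $\sqrt N$. It follows that every polytope-based certificate for sample size $N$ is at least $c\ln N/N$, with probability at least $1-\beta-o(1)$. So $\he$ can be smaller than all of them by an unbounded factor.

\section{Concluding remarks}

Violation patterns give a certificate for all equilibria that is valid for every distribution. It is first-order exact for non-degenerate log-concave scenarios, it matches the rate of every polytope-based certificate, and it nearly matches the rate of every other one.

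Theorems \ref{poly} and \ref{all} compare $N\he$ with $nE_n$ at smaller sample sizes, so they are statements about rates. Theorem \ref{exact} is a comparison at the same sample size. We do not know whether the factor $d\ln\ln N$ in Theorem \ref{all} is necessary for a single certificate. Listing the patterns also takes time exponential in $d$, and sharp tractable upper bounds on $W_l$ for large games remain to be found.

\section{Appendix}

We use the following bound of Kim and Samworth (2016; Theorem 5(a) of the arXiv version). Every log-concave density $f$ on $\RR^k$ with mean zero and identity covariance satisfies
\begin{equation}\label{KS}
f(y)\le C_ke^{-c_k\|y\|},
\end{equation}
with positive constants depending only on $k$.

\begin{lemma}\label{envelope}
Let $\PP$ be log-concave on $\RR^{d+1}$, let $A$ be an open halfspace with $\PP(A)=v>0$, and let $\kappa\in(0,1]$. The union $U$ of all open halfspaces $A'$ with $\PP(A')=v$ and $\PP(A\cap A')\ge\kappa v$ satisfies $\PP(U)\le C_d\,v\,\kappa^{-4(d+1)}$.
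\end{lemma}

\begin{proof}
Let $p$ be the density of $\PP$ on its affine hull, which we identify with $\RR^k$. The case $k=0$ is trivial. Choose affine coordinates in which $f=p\mathbf 1_A/v$ has mean zero and identity covariance. For an admissible $A'$, the density $f'=p\mathbf 1_{A'}/v$ is log-concave and $\int\min\{f,f'\}\ge\kappa$.

Fix a unit direction. The marginals of $f$ and $f'$ in this direction are log-concave, and their minimum also has integral at least $\kappa$. Let $\mu$ and $\sigma$ be the mean and standard deviation of the second marginal, and put $r=\sqrt{3/\kappa}$. By Chebyshev's inequality, the set $[-r,r]\cap[\mu-r\sigma,\mu+r\sigma]$ has mass at least $\kappa/3$ under both marginals. By \eqref{KS}, the marginals are bounded by $C$ and $C/\sigma$. Hence
\[
c\kappa^{3/2}\le\sigma\le C\kappa^{-3/2},\qquad |\mu|\le r(1+\sigma)\le C\kappa^{-2}.
\]
These bounds hold in every direction. Applying \eqref{KS} to the standardization of $f'$ gives
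\[
f'(y)\le C_d\,\kappa^{-3k/2}\exp\big(-c_d\kappa^{3/2}(\|y\|-C\kappa^{-2})_+\big).
\]
The right-hand side does not depend on $A'$, so it also bounds $p\mathbf 1_U/v$. Its integral is at most $C_d\kappa^{-4k}$.
\end{proof}

Estimating the size of a set family by its largest random weight, and the induction used below, are due to Talagrand (1994) and Barvinok and Samorodnitsky (2007). We need a lower-tail version in which most weights vanish. A family $\TT$ \emph{shatters} a set $I$ if every subset of $I$ equals $T\cap I$ for some $T\in\TT$.

\begin{lemma}\label{weights}
Let $\rho\in(0,1]$, and let $s_1,\dots,s_m\ge0$ be independent with $\Pr\{s_i>t\}=\rho e^{-t}$ for $t\ge0$. For a non-empty family $\TT$ of subsets of $\{1,\dots,m\}$, put $\Gamma=\max_{T\in\TT}\sum_{i\in T}s_i$. Then:
\begin{enumerate}
\item[(i)] $\EE e^{-\Gamma}\le|\TT|^{-\rho/2}$;
\item[(ii)] $\EE e^{-\Gamma/2}\le(4/\rho)^{d/2}|\TT|^{-1/2}$ if $\TT$ shatters no set of size $d+1$.
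\end{enumerate}
\end{lemma}

\begin{proof}
Write $e^{-s_i}=\min\{1,\xi_i/\rho\}$ with $\xi_i$ uniform on $[0,1]$. We use induction on $m$, the case $m=0$ being clear. Let $\TT^0$ consist of the members without $m$, and let $\TT^1$ consist of the other members with $m$ deleted. Put $w=|\TT^1|/|\TT|$. Bound $\Gamma$ from below by $\Gamma(\TT^0)$ when $\xi_m>w$, and by $\Gamma(\TT^1)+s_m$ otherwise. Terms belonging to an empty family are omitted.

(i) With $p=\rho/2$, the induction hypothesis gives
\[
|\TT|^p\,\EE e^{-\Gamma}\le(1-w)^{1-p}+w\chi(w),\qquad \chi(w)=w^{-1-p}\int_0^w\min\{1,\xi/\rho\}\,d\xi .
\]
We have $\chi(w)=w^{1-p}/(2\rho)$ for $w\le\rho$, and $\chi(w)=w^{-p}(1-p/w)$ for $w\ge\rho$. Both expressions increase on $(0,1]$, so $\chi(w)\le\chi(1)=1-p$. Since $(1-w)^{1-p}\le1-(1-p)w$, the right-hand side is at most one.

(ii) Every finite family shatters at least as many sets as it has members (Pajor, 1985). Each shattered set lies in a member of $\TT$ and has at most $d$ elements. So it suffices to prove the bound, for all $d\ge0$, for families whose members have at most $d$ elements. The members of $\TT^1$ then have at most $d-1$ elements, and the induction hypothesis gives
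\[
(\rho/4)^{d/2}|\TT|^{1/2}\,\EE e^{-\Gamma/2}\le\sqrt{1-w}+\sqrt{\frac\rho{4w}}\int_0^w\sqrt{\xi/\rho}\,d\xi\le\sqrt{1-w}+\frac w2\le1 .\qedhere
\]
\end{proof}

The last lemma is the usual support-constraint argument of the scenario approach, applied to violated constraints.

\begin{lemma}\label{tail}
Let $\Pi\subseteq X$ be a polytope and $G$ a Borel set. Suppose that $N\PP(G)\le I$ and that $N\PP(A_x\cap G)\le\mu$ for all $x\in\Pi$. Draw at most $N$ independent scenarios. For an integer $z\ge1$, the probability that some $x\in\Pi$ violates $d+1+z$ of those lying in $G$ is at most $I^{d+1}\mu^z/z!$.
\end{lemma}

\begin{proof}
For a non-empty index set $T$, let $(x_T,s_T)$ minimize $(-s,x)$ lexicographically, subject to $x\in\Pi$ and $s\le g(x,\delta_i)$ for $i\in T$. The points of $\Pi\times\RR$ that are strictly better than $(x_T,s_T)$ form a convex set. This set misses the intersection of the halfspaces $\{s\le g(x,\delta_i)\}$, $i\in T$, and that intersection is non-empty. If $|T|\ge d+1$, Helly's theorem in $\RR^{d+1}$ therefore gives $T_0\subseteq T$ with $|T_0|=d+1$ and $x_{T_0}=x_T$.

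If some point of $\Pi$ violates all scenarios in $T$, then $s_T>0$, so $x_{T_0}$ violates them too. Take a union bound over $T_0$ and $z$ further indices, conditioning on the scenarios in $T_0$. The probability is at most $(N\PP(G))^{d+1}\binom Nz(\mu/N)^z\le I^{d+1}\mu^z/z!$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item B\'ar\'any, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 274--291.
\item Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 473--480.
\item Bartlett, P.L., Boucheron, S. and Lugosi, G. (2002). Model selection and error estimation. \emph{Machine Learning}, 48, 85--113.
\item Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.}, 158. arXiv:math/0302177.
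\item Boucheron, S., Lugosi, G. and Massart, P. (2000). A sharp concentration inequality with applications. \emph{Random Structures Algorithms}, 16, 277--292.
\item Calafiore, G.C. and Campi, M.C. (2006). The scenario approach to robust control design. \emph{IEEE Trans. Automat. Control}, 51, 742--753.
\item Campi, M.C. and Garatti, S. (2023). Compression, generalization and learning. \emph{J. Mach. Learn. Res.}, 24. arXiv:2301.12767.
\item Campi, M.C., Garatti, S. and Ramponi, F.A. (2018). A general scenario theory for nonconvex optimization and decision making. \emph{IEEE Trans. Automat. Control}, 63, 4067--4078.
\item de Farias, D.P. and Van Roy, B. (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. \emph{Math. Oper. Res.}, 29, 462--478.
\item Dughmi, S. and Pour, A.F. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.
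\item Fabiani, F., Margellos, K. and Goulart, P.J. (2020). Probabilistic feasibility guarantees for solution sets to uncertain variational inequalities. arXiv:2005.09420.
\item Hanneke, S. (2016). Refined error bounds for several learning algorithms. \emph{J. Mach. Learn. Res.}, 17. arXiv:1512.07146.
\item Hanneke, S. and Kontorovich, A. (2021). Stable sample compression schemes: new applications and an optimal SVM margin bound. \emph{Algorithmic Learning Theory}. arXiv:2011.04586.
\item Hanneke, S. and Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
\item Kim, A.K.H. and Samworth, R.J. (2016). Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44. arXiv:1404.2298.
\item Lugosi, G. and Wegkamp, M. (2004). Complexity regularization via localized random penalties. \emph{Ann. Statist.}, 32, 1679--1697.
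\item Paccagnan, D. and Campi, M.C. (2019). The scenario approach meets uncertain variational inequalities and game theory. arXiv:1903.06762.
\item Pajor, A. (1985). \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, Paris.
\item Pantazis, G., Fele, F. and Margellos, K. (2020a). A posteriori probabilistic feasibility guarantees for Nash equilibria in uncertain multi-agent games. arXiv:2003.11307.
\item Pantazis, G., Fele, F. and Margellos, K. (2020b). On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty. arXiv:2009.02706.
\item Talagrand, M. (1994). The supremum of some canonical processes. \emph{Amer. J. Math.}, 116, 283--325.
\end{list}

\end{document}
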